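\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\bL}{\mathbf L}
\newcommand{\bK}{\mathbf K}
\newcommand{\oL}{\overline{\mathbf L}}
\newcommand{\btau}{\boldsymbol\tau}

\title{Worst-Case Contraction Rates and Uniqueness Thresholds for Finite-Horizon Multi-Population Regularized Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

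\begin{abstract}
We study the fixed-point iteration for finite-horizon regularized mean-field games with finite state and action spaces and $N$ populations on a strongly connected network. We prove a horizon-independent variational contraction condition that is strictly weaker than the one of Ayd{\i}n and Ba\c{s}ar. For the classes of games specified by Dobrushin coefficients and Lipschitz constants, with arbitrary strongly convex regularizers, we find the exact worst-case convergence rate at every horizon and every regularization strength. In these classes our condition is also necessary: when it fails, some game has several equilibria. In the Lipschitz class of Ayd{\i}n and Ba\c{s}ar, with discount factors $\beta_i$ and transition constants $K_i\le2$, the condition is optimal up to a factor $1-\beta_iK_i/2$ in the regularization parameters. For $N$ populations with equal parameters, this determines the critical transition constant asymptotically. It is of order $N^{-1/2}$, whereas the earlier condition requires $O(N^{-1})$. We also find the exact $T^{-2}$ term, $T$ being the horizon, in the spectral radius of their contraction matrix, which answers a question they raised.
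\end{abstract}

\section{Introduction}

In this paper, we ask for which values of the Lipschitz parameters the basic iterative algorithm for a multi-population regularized mean-field game (MFG) converges at every horizon. The algorithm computes the optimal policies against a flow of state measures and then advances each measure by one step. If it is eventually contractive, then the mean-field equilibrium (MFE) is unique and is found at a geometric rate.

Ayd{\i}n and Ba\c{s}ar \cite{AB} bound this iteration at horizon $T$ by a nonnegative matrix $\mathcal S_T$. Their main result \cite[Theorems 3 and 4]{AB} says that the spectral radius of $\mathcal S_T$ has a limit below one exactly when an explicit function $V$ of one variable takes a value below one. In that case the algorithm converges for every $T$. This characterizes the bounding matrix, but it does not say whether any game behaves as badly as the matrix does. It also leaves open how fast the spectral radius approaches its limit, and a tight lower bound is posed as a problem in the conclusion of \cite{AB}.

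We address both points. The matrix $\mathcal S_T$ overestimates the influence of the future, since an error in a value function affects a decision only through its oscillation. That oscillation is damped by the mixing of the controlled chain, and once more by the limited effect of an action on the next state. Accounting for this gives a smaller matrix. The main difficulty is the converse, which requires one time-homogeneous game in which all the estimates are nearly tight together, for all populations and at all times. We construct such games with five states and three actions.

\subsection{Literature Review}

The framework of strongly convex regularizers comes from \cite{AKS}; see \cite{CK} for entropy regularization at a finite horizon. A horizon-independent condition for one population was obtained in \cite{ABS1}. Its multi-population extension \cite{AB} is the work closest to ours, and we take from these two papers the use of a time-indexed bounding matrix and of geometric weights. A continuous-time counterpart is developed in \cite{YAB}, where the spectral analysis again concerns a bounding operator. Sufficient contraction conditions for graphon games and for risk-averse multi-population games appear in \cite{Amini} and \cite{JGT}.

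Our upper bound uses two classical tools, the ergodicity coefficient of Dobrushin \cite{Dob} and the span seminorm. For single-population MFGs, Dobrushin's argument is used in \cite{ABS2} to improve contraction conditions, and both tools are used in \cite{ASAK} for stationary average-reward games. To our knowledge, these works do not provide games that match their conditions.

For nonnegative block Toeplitz matrices, Elsner and Friedland \cite{EF} showed, under irreducibility assumptions, that the spectral radius converges to the infimum of the Perron root of the symbol. We need the next term. Terms of order $T^{-2}$ are classical for symmetric Toeplitz matrices \cite{KMS}. Our matrices are not symmetric, and we use instead the truncated exponential-sine test functions from the theory of spreading speeds \cite{Wei}, together with a quantitative form of Kingman's convexity theorem \cite{Kin}.

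\subsection{Contributions}
\begin{enumerate}
\item In Section~\ref{sec:main}, we bound the convergence rate at horizon $T$ by the spectral radius of an explicit matrix $\mathcal A_T$. Under condition \eqref{eq:E}, which covers the Dobrushin classes at every regularization strength, this is the exact worst-case rate for every $T$ (Theorem~\ref{thm:rate}). The worst case is taken over costs, kernels, regularizers and initial measures.
\item We derive a variational condition that is sufficient for contraction at all horizons. Under \eqref{eq:E}, it is necessary even for uniqueness of the MFE throughout the class (Theorem~\ref{thm:var}).
\item We determine the spectral radii of $\mathcal A_T$ and $\mathcal S_T$ up to $O(T^{-3}\log T)$ and $O(T^{-3})$, respectively (Theorem~\ref{thm:toep} and Corollary~\ref{cor:ST}).
\item In Section~\ref{sec:AB}, we specialize to the assumption of \cite{AB}. Our condition is strictly weaker than theirs. For $K_i\le2$, it is optimal up to a factor $1-\beta_iK_i/2$ in the regularization parameters (Corollary~\ref{cor:AB}). For populations with equal parameters, it is asymptotically exact as $N\to\infty$ and raises the admissible transition constant from order $N^{-1}$ to order $N^{-1/2}$ (Corollary~\ref{cor:N}).
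\end{enumerate}

\section{Preliminaries}

We write $\spr$ for the spectral radius, $\osc f=\max f-\min f$, and $\langle\xi,f\rangle=\sum_x\xi(x)f(x)$. Inequalities between vectors or matrices are entrywise. The Dobrushin coefficient of a stochastic matrix $P$, possibly rectangular, is $\Delta(P)=\frac12\max_{x,x'}\|P(x,\cdot)-P(x',\cdot)\|_1$. For a signed measure $\xi$ of total mass zero, we have the standard inequalities
\begin{equation}\label{eq:dob}
|\langle\xi,f\rangle|\le\tfrac12\|\xi\|_1\osc f,\qquad
\|\xi P\|_1\le\Delta(P)\|\xi\|_1,\qquad
\osc(Pf)\le\Delta(P)\osc f.
\end{equation}
We use the Perron--Frobenius theorem and the following Collatz--Wielandt bounds for a matrix $M\ge0$ \cite[Chapter 8]{HJ}. If $Me\le\lambda e$ for a positive vector $e$, then $\spr M\le\lambda$. If $Me\ge\lambda e$ for a nonzero $e\ge0$, then $\spr M\ge\lambda$. A $1\times1$ matrix is called irreducible if it is nonzero.

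A \emph{game} consists of the following data:
\begin{enumerate}
\item finite state and action spaces $X$ and $A$, and initial measures $\tau_0=(\tau_{0,i})_{i\in[N]}\in\mathcal P(X)^N$;
\item for each population $i$, a cost $c_i(x,a,\tau)\in\mathbb R$ and a kernel $p_i(x,a,\tau)\in\mathcal P(X)$, where $\tau\in\mathcal P(X)^N$;
\item for each $i$, a discount factor $\beta_i\in(0,1]$, a parameter $\rho_i>0$, and a continuous regularizer $\Omega_i:\mathcal P(A)\to\mathbb R$ that is $1$-strongly convex with respect to $\|\cdot\|_1$.
\end{enumerate}
Fix a horizon $T\ge2$ and a flow $\btau=(\tau_t)_{t=1}^{T-1}\in\mathcal D_T:=\mathcal P(X)^{N(T-1)}$. An agent of population $i$ starts from $\tau_{0,i}$, moves according to $p_i(x_t,a_t,\tau_t)$, and chooses a Markov policy $(\pi_t)$ to minimize
\[
\mathbb E\sum_{t=0}^{T-1}\beta_i^t\big[c_i(x_t,a_t,\tau_t)+\rho_i\Omega_i(\pi_t(\cdot\mid x_t))\big].
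\]
We call $\btau$ an \emph{equilibrium flow} if, for each $i$, some optimal policy gives $x_t$ the law $\tau_{t,i}$ for all $t$. Uniqueness of the MFE always refers to its flow. Adding a constant to a cost changes nothing, so costs may be taken nonnegative, as in \cite{AB}.

\begin{assumption}\label{ass}
For all $i\in[N]$, $x,x'\in X$, $a,a'\in A$ and $\tau,\tau'\in\mathcal P(X)^N$,
\begin{align*}
|c_i(x,a,\tau)-c_i(x',a,\tau)|&\le\ell_i,\\
\tfrac12\|p_i(x,a,\tau)-p_i(x',a',\tau)\|_1&\le\min\{d_i,\ k_i\mathbf 1_{\{x\ne x'\}}+m_i\mathbf 1_{\{a\ne a'\}}\},\\
|c_i(x,a,\tau)-c_i(x,a,\tau')|&\le\textstyle\sum_jL_{ij}\|\tau_j-\tau'_j\|_1,\\
\|p_i(x,a,\tau)-p_i(x,a,\tau')\|_1&\le\textstyle\sum_jK_{ij}\|\tau_j-\tau'_j\|_1.
\end{align*}
Here $\ell_i,k_i,m_i>0$, $\max\{k_i,m_i\}\le d_i\le\min\{1,k_i+m_i\}$ and $\beta_ik_i<1$. The matrices $\bL=(L_{ij})$ and $\bK=(K_{ij})$ are nonnegative, and $\bL$ is irreducible.
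\end{assumption}

We fix these constants, together with $\beta_i$ and $\rho_i$, and denote by $\mathcal G$ the class of all games satisfying Assumption~\ref{ass}. If $k_i=d_i$ for all $i$, we call $\mathcal G$ a \emph{Dobrushin class}. The second inequality then says that $d_i$ bounds the Dobrushin coefficient over all state-action pairs and that $m_i$ bounds it over the actions at a fixed state. Every game with Lipschitz data and $\max_i\beta_i<1$ lies in such a class. Our examples will lie in the subclass $\mathcal G_0\subset\mathcal G$ of games with $|X|=5$, $|A|=3$ and $|c_i(x,a,\tau)-c_i(x,a',\tau)|\le2\ell_i$.

For $q\in\mathbb R^A$, let $\Psi_i(q)=\min_{u\in\mathcal P(A)}\{\langle u,q\rangle+\rho_i\Omega_i(u)\}$, and let $U_i(q)$ be the minimizer. The next lemma is standard; a proof is included in Appendix~\ref{app}.

\begin{lemma}\label{lem:U}
We have $\|U_i(q)-U_i(q')\|_1\le\osc(q-q')/(2\rho_i)$. The function $\Psi_i$ is continuously differentiable with $\nabla\Psi_i=U_i$. In particular, $|\Psi_i(q)-\Psi_i(q')|\le\|q-q'\|_\infty$.
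\end{lemma}

\begin{definition}
Given $\btau\in\mathcal D_T$, put $v_{T,i}=0$ and, for $t=T-1,\dots,0$,
\[
q_{t,i}(x,a)=c_i(x,a,\tau_t)+\beta_i\langle p_i(x,a,\tau_t),v_{t+1,i}\rangle,\qquad v_{t,i}(x)=\Psi_i(q_{t,i}(x,\cdot)).
\]
For $q\in\mathbb R^{X\times A}$, let $P_i[q,\tau]$ be the stochastic matrix whose row $x$ is $\sum_aU_i(q(x,\cdot))(a)\,p_i(x,a,\tau)$. The map $H_T:\mathcal D_T\to\mathcal D_T$ is defined by
\[
H_T(\btau)_{t+1,i}=\tau_{t,i}\,P_i[q_{t,i},\tau_t],\qquad 0\le t\le T-2.
\]
\end{definition}

The iteration $\btau^{n+1}=H_T(\btau^n)$ is \cite[Algorithm 2]{AB}. By dynamic programming, a Markov policy is optimal exactly when it equals $U_i(q_{t,i}(x,\cdot))$ at every pair $(t,x)$ that it reaches with positive probability. Hence the equilibrium flows are the fixed points of $H_T$. We measure the speed of the iteration by
\[
\rate(H_T)=\lim_{n\to\infty}\Lip(H_T^n)^{1/n}.
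\]
The limit exists by submultiplicativity and does not depend on the norm. The map $H_T$ is \emph{eventually contractive} exactly when $\rate(H_T)<1$. It then has a unique fixed point, to which the iteration converges geometrically from every starting flow.

\section{Sharp Variational Contraction Conditions for Finite-Horizon MFGs}\label{sec:main}

\subsection{Statements of Main Results}

The upper and lower bounds use the same family of matrices, indexed by $s\in[0,1]^N$ and $\hat\ell\in[0,\infty)^N$. Informally, $s_i$ measures how much the optimal action distribution varies with the state, and $\hat\ell_i$ measures how much the optimal one-stage cost does. Put
\begin{equation}\label{eq:const}
\kappa_i=k_i+(d_i-k_i)s_i,\qquad
\Lambda_{t,i}=\hat\ell_i\sum_{n=0}^{T-t-1}(\beta_ik_i)^n,\qquad
\oL_t=\bL+\tfrac12\diag(\beta_i\Lambda_{t+1,i})\bK,
\end{equation}
so that $\Lambda_{T,i}=0$. For $e=(e_t)_{t=1}^{T-1}$ with $e_t\in\mathbb R^N$, set $e_0=0$ and $w_T=0$, and define
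\begin{align}
w_{t,i}&=(\oL_te_t)_i+\beta_i\kappa_iw_{t+1,i},&&1\le t\le T-1,\label{eq:w}\\
(\mathcal A_T[s,\hat\ell]\,e)_{t+1,i}&=\kappa_ie_{t,i}+(\bK e_t)_i+\frac{m_i}{\rho_i}\Big((\oL_te_t)_i+\beta_im_iw_{t+1,i}\Big),&&0\le t\le T-2.\label{eq:A}
\end{align}
This defines a nonnegative matrix $\mathcal A_T[s,\hat\ell]$ of order $N(T-1)$.

To remove the horizon, let $\Lambda_i=\hat\ell_i/(1-\beta_ik_i)$ and $\oL=\bL+\frac12\diag(\beta_i\Lambda_i)\bK$, and put
\begin{equation}\label{eq:FG}
F=\diag(\kappa_i)+\bK+\diag\Big(\frac{m_i}{\rho_i}\Big)\oL,\qquad
G=\diag\Big(\frac{\beta_im_i^2}{\rho_i}\Big)\oL,\qquad
\Gamma=\diag(\beta_i\kappa_i).
\end{equation}
The associated $N\times N$ symbol and its Perron root are
\begin{equation}\label{eq:B}
B(r)=r^{-1}F+(I-r\Gamma)^{-1}G,\qquad\lambda(r)=\spr B(r),\qquad0<r<1/\max_i\Gamma_{ii}.
\end{equation}
Let $\lambda_*[s,\hat\ell]=\min_r\lambda(r)$; the minimum exists by Theorem~\ref{thm:toep}. Two choices of $(s,\hat\ell)$ have their own notation:
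\begin{align}
\mathcal A_T,\ \lambda_*&\quad\text{for}\quad s_i=\min\Big\{1,\frac{\ell_i}{2\rho_i(1-\beta_ik_i)}\Big\},\quad\hat\ell_i=\ell_i;\label{eq:upper}\\
\mathcal A_T^\circ,\ \lambda_*^\circ&\quad\text{for}\quad s_i=\min\Big\{1,\frac{\ell_i}{2\rho_i}\Big\},\quad\hat\ell_i=0.\label{eq:lower}
\end{align}
Our bounds match exactly under the condition
\begin{equation}\label{eq:E}
\text{for each } i\in[N],\quad k_i=d_i\quad\text{or}\quad8\rho_i\le\ell_i.\tag{E}
\end{equation}
In particular, \eqref{eq:E} holds for every Dobrushin class.

\begin{theorem}\label{thm:rate}
Let $T\ge2$.
\begin{enumerate}
\item[(a)] Every game in $\mathcal G$ satisfies $\rate(H_T)\le\spr\mathcal A_T<\lambda_*$.
\item[(b)] Suppose that \eqref{eq:E} holds. Then
\[
\sup_{\mathcal G}\rate(H_T)=\sup_{\mathcal G_0}\rate(H_T)=\spr\mathcal A_T.
\]
If this number exceeds one, then some game in $\mathcal G_0$ has at least two equilibrium flows at horizon $T$.
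\item[(c)] With or without \eqref{eq:E}, we have $\sup_{\mathcal G_0}\rate(H_T)\ge\spr\mathcal A_T^\circ$. If $\spr\mathcal A_T^\circ>1$, then some game in $\mathcal G_0$ has at least two equilibrium flows at horizon $T$.
\end{enumerate}
\end{theorem}

The horizon-independent form of this result is a one-dimensional variational condition.

\begin{theorem}\label{thm:var}
Consider the following statements.
\begin{enumerate}
\item[(i)] $\lambda_*\le1$.
\item[(ii)] For every game in $\mathcal G$ and every $T$, the map $H_T$ is eventually contractive.
\item[(iii)] For every game in $\mathcal G$ and every $T$, the equilibrium flow is unique.
\end{enumerate}
Then (i) implies (ii), and (ii) implies (iii). Under \eqref{eq:E}, the three are equivalent. More precisely, if \eqref{eq:E} holds and $\lambda_*>1$, or if $\lambda_*^\circ>1$, then for every sufficiently large $T$ some game in $\mathcal G_0$ has at least two equilibrium flows.
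\end{theorem}

It is shown in \cite[Theorem 8]{AB} that a separation of time scales cannot improve the condition obtained from a given bounding matrix. Theorem~\ref{thm:var} gives an obstruction in the games themselves. Under \eqref{eq:E} and $\lambda_*>1$, no iteration that fixes every equilibrium can be eventually contractive for all games in $\mathcal G$ and all horizons.

The two theorems are connected by the following spectral estimate.

\begin{theorem}\label{thm:toep}
Let $F,G$ be any nonnegative $N\times N$ matrices whose entrywise minimum is irreducible, and let $\Gamma$ be diagonal with positive diagonal entries. Define $\lambda(r)$ by \eqref{eq:B}, and define $\mathcal T_T$ by
\[
(\mathcal T_Te)_t=Fe_{t-1}+\sum_{n=t}^{T-1}\Gamma^{n-t}Ge_n,\qquad1\le t\le T-1,\quad e_0=0.
\]
Then $\lambda$ has a unique minimizer $r_*$, and $\lambda''(r_*)>0$. Moreover, $\spr\mathcal T_T<\lambda(r_*)$ for all $T\ge2$, and
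\begin{equation}\label{eq:asym}
\spr\mathcal T_T=\lambda(r_*)-\frac{\pi^2r_*^2\lambda''(r_*)}{2T^2}+O(T^{-3})\qquad(T\to\infty).
\end{equation}
If $F,G,\Gamma$ are given by \eqref{eq:FG}, then $\mathcal A_T[s,\hat\ell]\le\mathcal T_T$, and $\spr\mathcal A_T[s,\hat\ell]$ has the same expansion with remainder $O(T^{-3}\log T)$.
\end{theorem}

The proofs take four steps. Step 1 bounds $H_T$ by $\mathcal A_T$. Step 2 proves Theorem~\ref{thm:toep}. Step 3 constructs games whose linearizations reproduce the matrices \eqref{eq:A}. Step 4 turns an unstable linearization into a second equilibrium.

\subsection{Step 1: Upper Bound on the Rate}

In this subsection, $(s,\hat\ell)$ is given by \eqref{eq:upper}, so that $s_i=\min\{1,\Lambda_i/(2\rho_i)\}$. In the proofs we fix a population and omit its index where possible.

\begin{lemma}\label{lem:mix}
For every flow, $|q_{t,i}(x,a)-q_{t,i}(x',a)|\le\Lambda_{t,i}$ and $\osc v_{t,i}\le\Lambda_{t,i}$. Moreover, if $q\in\mathbb R^{X\times A}$ satisfies
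\begin{equation}\label{eq:qclass}
|q(x,a)-q(x',a)|\le\Lambda_i\qquad\text{for all }x,x',a,
\end{equation}
then $\Delta(P_i[q,\tau])\le\kappa_i$ for every $\tau$.
\end{lemma}

\begin{proof}
If $\osc v_{t+1}\le\Lambda_{t+1}$, then \eqref{eq:dob} gives $|q_t(x,a)-q_t(x',a)|\le\ell+\beta k\Lambda_{t+1}=\Lambda_t$. Lemma~\ref{lem:U} then gives $\osc v_t\le\Lambda_t$, and the first claim follows by backward induction.

Under \eqref{eq:qclass}, we have $\osc(q(x,\cdot)-q(x',\cdot))\le2\Lambda$. By Lemma~\ref{lem:U}, the action distributions at $x$ and $x'$ can be coupled so that the two actions differ with probability at most $\min\{1,\Lambda/(2\rho)\}=s$. Half the $\ell_1$ distance between the transition laws is at most $k$ when the actions agree, and at most $d$ otherwise. Averaging gives the bound $k+(d-k)s$.
\end{proof}

For two flows, let $e(\btau,\tilde\btau)$ be the vector with entries $\|\tau_{t,i}-\tilde\tau_{t,i}\|_1$.

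\begin{lemma}\label{lem:major}
For every game in $\mathcal G$ and all $\btau,\tilde\btau\in\mathcal D_T$,
\[
e(H_T(\btau),H_T(\tilde\btau))\le\mathcal A_T\,e(\btau,\tilde\btau).
\]
Consequently, $\rate(H_T)\le\spr\mathcal A_T$.
\end{lemma}

\begin{proof}
Let $e=e(\btau,\tilde\btau)$, let $w$ be given by \eqref{eq:w}, and put $D_t=v_t-\tilde v_t$. We have
\begin{equation}\label{eq:dq}
(q_t-\tilde q_t)(x,a)=f_t(x,a)+\beta\langle p(x,a,\tau_t),D_{t+1}\rangle,
\end{equation}
where
\[
f_t(x,a)=c(x,a,\tau_t)-c(x,a,\tilde\tau_t)+\beta\langle p(x,a,\tau_t)-p(x,a,\tilde\tau_t),\tilde v_{t+1}\rangle.
\]
By \eqref{eq:dob} and Lemma~\ref{lem:mix}, $\|f_t\|_\infty\le(\oL_te_t)_i$.

For $\sigma\in[0,1]$, let $q^\sigma=\sigma q_t+(1-\sigma)\tilde q_t$. Integrating $\nabla\Psi=U$ along this segment gives
\[
D_t(x)=\int_0^1\Big(\langle U(q^\sigma(x,\cdot)),f_t(x,\cdot)\rangle+\beta\big(P[q^\sigma,\tau_t]D_{t+1}\big)(x)\Big)\,d\sigma.
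\]
Each $q^\sigma$ satisfies \eqref{eq:qclass}, because that condition is convex. Hence $\osc D_t\le2(\oL_te_t)_i+\beta\kappa\osc D_{t+1}$, and so $\osc D_t\le2w_{t,i}$ for $1\le t\le T$.

At a fixed state, the last term of \eqref{eq:dq} has oscillation at most $\beta m\osc D_{t+1}$ over the actions. Lemma~\ref{lem:U} therefore yields
\begin{equation}\label{eq:dU}
\|U(q_t(x,\cdot))-U(\tilde q_t(x,\cdot))\|_1\le\frac1\rho\Big((\oL_te_t)_i+\beta mw_{t+1,i}\Big).
\end{equation}
The $(t+1,i)$ component of $H_T(\btau)-H_T(\tilde\btau)$ equals
\[
(\tau_{t,i}-\tilde\tau_{t,i})P[q_t,\tau_t]
+\tilde\tau_{t,i}\big(P[q_t,\tau_t]-P[q_t,\tilde\tau_t]\big)
+\tilde\tau_{t,i}\big(P[q_t,\tilde\tau_t]-P[\tilde q_t,\tilde\tau_t]\big).
\]
The first two terms have norms at most $\kappa e_{t,i}$ and $(\bK e_t)_i$. For the third, apply \eqref{eq:dob} to the kernel $a\mapsto p(x,a,\tilde\tau_t)$, whose Dobrushin coefficient is at most $m$. This bounds the third term by $m$ times the right-hand side of \eqref{eq:dU}. The three bounds add up to \eqref{eq:A}. Iterating the inequality and using Gelfand's formula gives the bound on the rate.
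\end{proof}

\begin{remark}
Let $h$ be a Perron vector of $B(r_*)$. The vector $e_t=r_*^th$ satisfies $\mathcal A_Te\le\mathcal T_Te\le\lambda_*e$. Thus, for every $T$, the map $H_T$ is $\lambda_*$-Lipschitz in the metric $\max_{t,i}\|\tau_{t,i}-\tilde\tau_{t,i}\|_1/(r_*^th_i)$. If $\lambda_*<1$, then $O(T+\log(1/\varepsilon))$ iterations give accuracy $\varepsilon$ in all state measures.
\end{remark}

\subsection{Step 2: Two-Term Asymptotics of the Spectral Radius}

For numbers slightly below $\lambda(r_*)$, the eigenvector equation on the whole time axis has slowly oscillating solutions. A positive arch slightly longer than the horizon gives an upper bound, and a slightly shorter one gives a lower bound.

\begin{lemma}\label{lem:convex}
Under the hypotheses of Theorem~\ref{thm:toep}, the function $\lambda$ is real analytic and has a unique minimizer $r_*$, at which $\lambda''(r_*)>0$.
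\end{lemma}

\begin{proof}
The matrix $B(r)$ is irreducible, so $\lambda(r)$ is a simple eigenvalue and is analytic in $r$. As $r\to0$, we have $\lambda(r)\ge\spr(F)/r\to\infty$. Also, $\lambda(r)$ is at least the geometric mean of the entries of $B(r)$ along any cycle. Taking a cycle of $G$ through an index that maximizes $\Gamma_{ii}$ shows that $\lambda(r)\to\infty$ at the right endpoint. Thus a minimizer exists.

Fix $r_0$, and let $\hat h,h$ be left and right Perron vectors of $B(r_0)$ with $\hat h^\top h=1$. The numbers $\varpi_{ij}=\hat h_iB_{ij}(r_0)h_j/\lambda(r_0)$ form a probability distribution whose two marginals coincide. Write a right Perron vector of $B(r)$ as $(y_ih_i)_i$. Summing over the pairs with $\varpi_{ij}>0$, we have
\[
\frac{\lambda(r)}{\lambda(r_0)}=\sum_{i,j}\varpi_{ij}\frac{B_{ij}(r)}{B_{ij}(r_0)}\frac{y_j}{y_i}.
\]
Jensen's inequality and the equality of the marginals give
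\[
\log\frac{\lambda(r)}{\lambda(r_0)}\ge\sum_{i,j}\varpi_{ij}\log\frac{B_{ij}(r)}{B_{ij}(r_0)},
\]
with equality at $r=r_0$. Hence, in the variable $\sigma=\log r$, the second derivative of the left-hand side at $r_0$ is at least that of the right-hand side. Since
\[
B_{ij}(e^\sigma)=F_{ij}e^{-\sigma}+G_{ij}\sum_{n\ge0}\Gamma_{ii}^ne^{n\sigma},
\]
the second derivative of $\log B_{ij}(e^\sigma)$ is the variance of a distribution on the exponents $-1,0,1,\dots$. It is positive when $G_{ij}>0$. Thus $\log\lambda(e^\sigma)$ has a positive second derivative everywhere, which proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:toep}]
Let $f(\sigma)=\lambda(e^\sigma)$ and $\sigma_*=\log r_*$. Then $f'(\sigma_*)=0$ and $f''(\sigma_*)=r_*^2\lambda''(r_*)>0$. The simple eigenvalue $f(\sigma)$ and its eigenvector $h(\sigma)$, normalized to have coordinate sum one, extend holomorphically to a complex neighborhood of $\sigma_*$.

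The function $\operatorname{Im}f(x+\mathrm iy)/y$ is real analytic near $(\sigma_*,0)$, is even in $y$, and equals $f'(x)$ at $y=0$. By the implicit function theorem, it vanishes along a curve $x(y)=\sigma_*+O(y^2)$. Consequently,
\begin{equation}\label{eq:ly}
\lambda_y:=f(x(y)+\mathrm iy)=\lambda(r_*)-\tfrac12f''(\sigma_*)y^2+O(y^3)
\end{equation}
is real and positive for small $y>0$. Put $\zeta=e^{x(y)+\mathrm iy}$ and $h=h(x(y)+\mathrm iy)$. For $t\in\mathbb Z$, define
\[
E_t=\operatorname{Im}(\zeta^th),\qquad Y_t=\operatorname{Im}\big(\zeta^t(I-\zeta\Gamma)^{-1}Gh\big).
\]
Then $\lambda_yE_t=FE_{t-1}+Y_t$ and $Y_t=GE_t+\Gamma Y_{t+1}$. For any integer $t_0$, the vector $e=(E_{t_0+t})_{t=1}^{T-1}$ therefore satisfies
\begin{equation}\label{eq:window}
\lambda_ye_t=(\mathcal T_Te)_t+\mathbf 1_{\{t=1\}}FE_{t_0}+\Gamma^{T-t}Y_{t_0+T}.
\end{equation}
The vectors $h$ and $(I-\zeta\Gamma)^{-1}Gh$ are within $O(y)$ of fixed positive vectors, so their coordinates have arguments $O(y)$. Hence there is an integer $C\ge1$, independent of small $y$, such that each coordinate of $E_t$ and $Y_t$ has the sign of $\sin(y(t+\alpha))$ for some $|\alpha|\le C$. Let $T$ be large, and in particular $T>4C+1$.

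First take $y=\pi/(T+2C+2)$ and $t_0=C+1$. Then $E_t$ and $Y_t$ are positive for $t_0\le t\le t_0+T$. Thus $e$ is positive and \eqref{eq:window} gives $\mathcal T_Te\le\lambda_ye$, so $\spr\mathcal T_T\le\lambda_y$.

Next take $y=\pi/(T-2C)$ and $t_0=-C$. The angles $y(t+\alpha)$ lie in $[-\pi,0]$ at $t=t_0$, in $[\pi,2\pi]$ at $t=t_0+T$, and in $(0,\pi)$ at $t=C+1$. Thus $E_{t_0}\le0$, $Y_{t_0+T}\le0$, and the positive part $e^+$ is nonzero. By \eqref{eq:window}, $\mathcal T_Te^+\ge\mathcal T_Te\ge\lambda_ye$. Since also $\mathcal T_Te^+\ge0$, we obtain $\mathcal T_Te^+\ge\lambda_ye^+$, so $\spr\mathcal T_T\ge\lambda_y$. We have shown that
\[
\lambda_{\pi/(T-2C)}\le\spr\mathcal T_T\le\lambda_{\pi/(T+2C+2)}.
\]
Together with \eqref{eq:ly}, this proves \eqref{eq:asym}. In particular, $\spr\mathcal T_T<\lambda(r_*)$ for large $T$. This extends to all $T$ because $\mathcal T_T$ is a principal submatrix of $\mathcal T_{T+1}$.

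Finally, let $F,G,\Gamma$ be as in \eqref{eq:FG}. They satisfy the hypotheses because $\bL$ is irreducible. Replacing each $\oL_t$ by $\oL$ in \eqref{eq:w}--\eqref{eq:A} gives $\mathcal T_T$. With $\gamma=\max_i\beta_ik_i<1$, we have
\[
(1-\gamma^{T-t-1})\oL\le\oL_t\le\oL.
\]
Thus $\mathcal A_T[s,\hat\ell]\le\mathcal T_T$, and the principal submatrix of $\mathcal A_T[s,\hat\ell]$ on the times $1,\dots,T-n-1$ dominates $(1-\gamma^n)\mathcal T_{T-n}$. Taking $n=\lceil3\log T/\log(1/\gamma)\rceil$ and applying \eqref{eq:asym} at $T$ and $T-n$ completes the proof.
\end{proof}

\subsection{Step 3: Construction of Extremal Games}

\begin{proposition}\label{prop:real}
Suppose that $d_i<1$ for all $i$, and that $(s,\hat\ell)$ satisfies one of the following:
\begin{enumerate}
\item[(I)] $8\rho_is_i(2-s_i)<\ell_i$ and $\hat\ell_i<\ell_i$ for all $i$;
\item[(II)] $2\rho_is_i<\ell_i$ and $\hat\ell_i=0$ for all $i$.
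\end{enumerate}
Then, for all small $\varepsilon>0$, there is a game in $\mathcal G_0$ with positive transition probabilities and the following property. For every $T\ge2$, its map $H_T$ has a fixed point $\btau^\varepsilon$ in the relative interior of $\mathcal D_T$ and is smooth near it. As $\varepsilon\to0$, the derivative $DH_T(\btau^\varepsilon)$ converges to a linear map $J$ with
\begin{equation}\label{eq:char}
\det(\zeta I-J)=\zeta^{3N(T-1)}\det(\zeta I-\mathcal A_T[s,\hat\ell]).
\end{equation}
\end{proposition}

We describe one population and omit its index. Let
\[
X=\{o,+,-,\uparrow,\downarrow\},\qquad A=\{o,+,-\}.
\]
At the equilibrium, almost all mass sits at $o$. The populations observe one another through a single function $\phi$, which is an eigenfunction, modulo constants, of the limiting controlled chain. In case (I), the states $\uparrow$ and $\downarrow$ carry the largest and smallest values, so that a change in the kernel has its full effect on the costs-to-go.

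\paragraph{Limiting data.} Define $\iota:A\to X$, $\phi:X\to[-1,1]$ and action distributions $u^x$ by the following table.
\[
\begin{array}{l|l|l}
&\text{Case (I)}&\text{Case (II)}\\\hline
\iota\text{ at }(o,+,-)&(o,+,-)&(o,+,o)\\
\phi\text{ at }(o,+,-,\uparrow,\downarrow)&(0,1,-1,0,0)&(-1,1,1,1,1)\\
u^o&\delta_o&(1-s)\delta_o+s\delta_-\\
u^x,\ x\in\{+,-\}&(1-s)\delta_o+s\delta_x&(1-s)\delta_o+s\delta_+\\
u^x,\ x\in\{\uparrow,\downarrow\}&\delta_o&(1-s)\delta_o+s\delta_+
\end{array}
\]
In both cases, put $\psi=\mathbf 1_{\{\uparrow\}}-\mathbf 1_{\{\downarrow\}}$, $\nu=\frac12(\delta_{\iota(+)}-\delta_{\iota(-)})$, and
\[
p^0(x,a)=\begin{cases}m\delta_{\iota(a)}+(1-m)\delta_o,&x=o,\\k\delta_x+(d-k)\delta_{\iota(a)}+(1-d)\delta_o,&x\ne o.\end{cases}
\]
The directions in which the cost and the kernel respond to the populations are
\[
\chi(x,a)=\begin{cases}\phi(\iota(a)),&x=o,\\\phi(x),&x\ne o,\end{cases}
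\qquad
\xi(x,a)=\begin{cases}\nu,&x=o\text{ and }\iota(a)=o,\\\frac12\chi(x,a)(\delta_\downarrow-\delta_\uparrow),&\text{otherwise}.\end{cases}
\]
Note that $|\chi|\le1$, $\|\xi(x,a)\|_1\le1$, and $\xi(x,a)$ has total mass zero.

Let $P(x,\cdot)=\sum_au^x(a)p^0(x,a)$. The state $o$ is absorbing for $P$. If $\phi(x)\ne\phi(o)$, then row $x$ puts mass $\kappa=k+(d-k)s$ on states where $\phi$ equals $\phi(x)$, and the rest on $o$. Every other row is supported on states where $\phi$ equals $\phi(o)$. This gives the first identity below, and the others follow by substitution:
\begin{gather}
P\phi=\kappa\phi+(1-\kappa)\phi(o),\qquad\sum_au^x(a)\chi(x,a)=\phi(x),\qquad\sum_au^o(a)\xi(o,a)=\nu,\label{eq:id1}\\
\langle p^0(x,a),\psi\rangle=k\psi(x),\qquad\hat\ell\,\langle\xi(x,a),\psi\rangle=-\hat\ell\,\chi(x,a),\label{eq:id2}\\
\langle\nu,\phi\rangle=1,\qquad\chi(o,+)-\chi(o,-)=2,\qquad p^0(o,+)-p^0(o,-)=2m\nu.\label{eq:id3}
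\end{gather}

\paragraph{The regularizer.} Let $0<\varepsilon<1/2$ and $u^x_\varepsilon=(1-\varepsilon^2)u^x+\varepsilon^2\,\mathrm{Unif}(A)$. Put $\Omega(u)=\sum_a\omega_a(u(a))$, where $\omega_a$ is continuously differentiable and piecewise quadratic, $\omega_a$ and $\omega_a'$ vanish at $u^o_\varepsilon(a)$, and $\omega_a''=1/g_a$. In case (II), take the constants $g_o=\varepsilon$ and $g_\pm=(1-\varepsilon)/2$. In case (I), take
\[
g_o(y)=\begin{cases}\varepsilon,&y\ge1-2\varepsilon^2,\\1/4,&y<1-2\varepsilon^2,\end{cases}
\qquad
g_\pm(y)=\begin{cases}(1-\varepsilon)/2,&y\le\varepsilon^2,\\1/4,&y>\varepsilon^2.\end{cases}
\]
For small $\varepsilon$, the function $\Omega$ is quadratic near each $u^x_\varepsilon$. Near $u^o_\varepsilon$, we have $g_o=\varepsilon$ and $g_\pm=(1-\varepsilon)/2$ in both cases. Define
\[
b(x,a)=-\rho\big[\Omega(u^x_\varepsilon)+\langle\delta_a-u^x_\varepsilon,\nabla\Omega(u^x_\varepsilon)\rangle\big].
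\]
Then $\langle u,b(x,\cdot)\rangle+\rho\Omega(u)$ is $\rho$ times the difference between $\Omega$ and its tangent plane at $u^x_\varepsilon$. Hence
\begin{equation}\label{eq:breg}
U(b(x,\cdot))=u^x_\varepsilon,\qquad\Psi(b(x,\cdot))=0.
\end{equation}

\paragraph{The game.} Let $p^\varepsilon=(1-\varepsilon)p^0+\varepsilon\,\mathrm{Unif}(X)$, and let $\mu^\varepsilon$ be the invariant law of the positive matrix $P^\varepsilon(x,\cdot)=\sum_au^x_\varepsilon(a)p^\varepsilon(x,a)$. Every limit point of $\mu^\varepsilon$ is invariant for $P$. Since $o$ is absorbing and $P(x,o)\ge1-d>0$ for all $x$, it follows that $\mu^\varepsilon\to\delta_o$.

We now restore the population indices. Let $Z_j(\tau)$ be the projection of the number $\langle\tau_j-\mu_j^\varepsilon,\phi\rangle$ onto $[-\varepsilon^2,\varepsilon^2]$. The game has initial measures $\tau_{0,i}=\mu_i^\varepsilon$ and
\begin{align}
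c_i(x,a,\tau)&=b_i(x,a)+\tfrac12\hat\ell_i\psi(x)-\chi(x,a)\,(\bL Z(\tau))_i,\label{eq:c}\\
p_i(x,a,\tau)&=p_i^\varepsilon(x,a)+\xi(x,a)\,(\bK Z(\tau))_i.\label{eq:p}
\end{align}

\begin{lemma}\label{lem:member}
For small $\varepsilon$, these data define a game in $\mathcal G_0$ with positive transition probabilities.
\end{lemma}

\begin{proof}
We first check that $\sum_ag_a(u(a))\le1$ on $\mathcal P(A)$. This is immediate in case (II), and in case (I) when $u(o)\ge1-2\varepsilon^2$. Otherwise, one of $u(+)$ and $u(-)$ exceeds $\varepsilon^2$, and the sum is at most $\frac14+\frac14+\frac12$. Along a segment with direction $h$, the second derivative of $\Omega$ is therefore $\sum_ah_a^2/g_a\ge\|h\|_1^2$ outside a finite set, by the Cauchy--Schwarz inequality. So $\Omega$ is $1$-strongly convex.

Since $|Z_j(\tau)-Z_j(\tau')|\le\|\tau_j-\tau_j'\|_1$, the last two inequalities of Assumption~\ref{ass} hold.

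For the kernels, recall that $d-k\le m\le d$. All the measures $p^0(x,a)$ dominate $(1-d)\delta_o$. Those with a fixed action $a$ dominate $(d-k)\delta_{\iota(a)}+(1-d)\delta_o$, which has mass $1-k$. Changing the action at a fixed state moves mass at most $m$. Thus $p^0$ satisfies the second inequality of Assumption~\ref{ass}, and $p^\varepsilon$ satisfies it with the constants multiplied by $1-\varepsilon$. The entries of $p^\varepsilon$ are at least $\varepsilon/5$. The last term of \eqref{eq:p} is $O(\varepsilon^2)$, so it preserves both the required inequality and positivity.

For the costs, note that $b(x,\cdot)=0$ whenever $u^x=u^o$. In case (I), $\omega_a'(y)\to4(y-u^o(a))$ uniformly, since the interval on which $\omega_o''=1/\varepsilon$ has length $2\varepsilon^2$. For $x\in\{+,-\}$, the limits of $b(x,a)$ at $a=x$, at $a=o$ and at the remaining action are therefore
\[
-4\rho s(2-s),\qquad4\rho s^2,\qquad-4\rho s(1-s).
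\]
By (I), all limiting costs lie in $(-\ell/2,\ell/2)$. In case (II), for $x\ne o$ we have $u^x_\varepsilon-u^o_\varepsilon=(1-\varepsilon^2)s(\delta_+-\delta_-)$, and the limits of $b(x,a)$ at $a=o,+,-$ are $0,-2\rho s,2\rho s$. In both cases, the limiting costs differ by less than $\ell$ between states and by less than $2\ell$ between actions. The convergence is uniform in $\tau$, so these bounds hold for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
Let $\btau^\varepsilon$ be the constant flow $\tau_{t,i}=\mu_i^\varepsilon$, along which $Z=0$. We again fix $i$ and omit it where possible. By \eqref{eq:id2}, \eqref{eq:breg} and backward induction,
\[
q_t(x,a)=b(x,a)+v_t(x),\qquad v_t=\frac{\hat\ell}2\sum_{n=0}^{T-t-1}\big((1-\varepsilon)\beta k\big)^n\,\psi.
\]
The optimal action distribution at $x$ is thus $u^x_\varepsilon$ at all times. Hence $\btau^\varepsilon$ is a fixed point, and it is interior because $\mu^\varepsilon$ is positive. Also, $v_t\to\frac12\Lambda_t\psi$ as $\varepsilon\to0$.

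Near this flow, $Z$ is affine. Each $u^x_\varepsilon$ is interior and $\Omega$ is quadratic near it, so $U$ is affine near $q_t(x,\cdot)$. The first-order conditions give its derivative in a direction $\dot q$:
\[
\dot u(a)=-\frac{g_a}\rho\Big(\dot q(a)-\frac{\sum_{a'}g_{a'}\dot q(a')}{\sum_{a'}g_{a'}}\Big).
\]
In particular, $H_T$ is smooth near $\btau^\varepsilon$. These derivatives are bounded uniformly in $\varepsilon$. At $x=o$ they converge to
\begin{equation}\label{eq:udot}
\dot u=\frac{\dot q(-)-\dot q(+)}{4\rho}\,(\delta_+-\delta_-).
\end{equation}

Let $\dot\btau$ be a tangent vector to $\mathcal D_T$, put $\dot\tau_0=0$, and define $z=\Phi\dot\btau$ by $z_{t,j}=\langle\dot\tau_{t,j},\phi\rangle$. Differentiate the backward recursion in this direction, using $\nabla\Psi=U$. All its coefficients converge as $\varepsilon\to0$. By \eqref{eq:c}, \eqref{eq:p} and \eqref{eq:id2}, the limiting derivatives satisfy
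\begin{align*}
\dot q_t(x,a)&=-\chi(x,a)(\bL z_t)_i+\tfrac12\beta\Lambda_{t+1}\langle\xi(x,a),\psi\rangle(\bK z_t)_i+\beta\langle p^0(x,a),\dot v_{t+1}\rangle\\
&=-\chi(x,a)(\oL_tz_t)_i+\beta\langle p^0(x,a),\dot v_{t+1}\rangle,\\
\dot v_t(x)&=\langle u^x,\dot q_t(x,\cdot)\rangle.
\end{align*}
By \eqref{eq:id1}, $\dot v_t=-(\oL_tz_t)_i\phi+\beta P\dot v_{t+1}$. Hence $\dot v_t=-w_{t,i}\phi$ up to an additive constant, where $w$ solves \eqref{eq:w} with $e=z$. Then \eqref{eq:id3} gives
\begin{equation}\label{eq:gap}
\dot q_t(o,-)-\dot q_t(o,+)=2\big((\oL_tz_t)_i+\beta mw_{t+1,i}\big).
\end{equation}

For fixed $\varepsilon$, the $(t+1,i)$ component of $DH_T(\btau^\varepsilon)\dot\btau$ is
\[
\dot\tau_{t,i}P^\varepsilon+\sum_{x,a}\mu^\varepsilon(x)\Big(u^x_\varepsilon(a)\,(\bK z_t)_i\,\xi(x,a)+\dot u^x_t(a)\,p^\varepsilon(x,a)\Big),
\]
where $\dot u^x_t$ is the derivative of the policy. Since $\mu^\varepsilon\to\delta_o$ and the policy derivatives are bounded, only $x=o$ contributes to the sum in the limit. By \eqref{eq:id1}, \eqref{eq:id3}, \eqref{eq:udot} and \eqref{eq:gap}, the limit is
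\[
(J\dot\btau)_{t+1,i}=\dot\tau_{t,i}P+\Big[(\bK z_t)_i+\frac m\rho\big((\oL_tz_t)_i+\beta mw_{t+1,i}\big)\Big]\nu.
\]
Pairing with $\phi$ and comparing with \eqref{eq:A} gives $\Phi J=\mathcal A_T[s,\hat\ell]\,\Phi$. The map $\Phi$ is onto, and its kernel is a $J$-invariant subspace of dimension $3N(T-1)$. On this kernel, $(J\dot\btau)_{t+1,i}=\dot\tau_{t,i}P$, so $J$ is nilpotent there. This proves \eqref{eq:char}.
\end{proof}

\subsection{Step 4: Lower Bounds and Multiple Equilibria}

\begin{lemma}\label{lem:degree}
Under the hypotheses of Proposition~\ref{prop:real}, $\sup_{\mathcal G_0}\rate(H_T)\ge\spr\mathcal A_T[s,\hat\ell]$. If $\spr\mathcal A_T[s,\hat\ell]>1$, then some game in $\mathcal G_0$ has at least two equilibrium flows at horizon $T$.
\end{lemma}

\begin{proof}
At the interior fixed point, $\Lip(H_T^n)\ge\|DH_T(\btau^\varepsilon)^n\|$. Hence $\rate(H_T)\ge\spr DH_T(\btau^\varepsilon)$. Letting $\varepsilon\to0$ and using \eqref{eq:char} proves the first claim.

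For the second claim, replace $(\bL,\bK)$ by $(\vartheta\bL,\vartheta\bK)$, where $0\le\vartheta\le1$, and call the resulting matrix $M(\vartheta)$. For $\vartheta>0$, this replacement gives a subclass of $\mathcal G_0$. The matrix $M(0)$ is nilpotent. For $\vartheta>0$, the entry of $M(\vartheta)$ in row $(t,i)$ and column $(t',j)$ is positive whenever $L_{ij}>0$ and $t'\ge t-1$. Any two populations are joined by arbitrarily long walks in the graph of $\bL$, so $M(\vartheta)$ is irreducible. Its spectral radius is therefore continuous and strictly increasing in $\vartheta$, and equals one at some $\vartheta_0\in(0,1)$.

At $\vartheta_0$, the eigenvalue $1$ is simple, and all other eigenvalues are at a positive distance from $[1,\infty)$. For $\vartheta$ slightly larger, exactly one eigenvalue, counted with multiplicity, lies in $[1,\infty)$, and it exceeds one. Thus $\det(I-M(\vartheta))<0$. Proposition~\ref{prop:real}, applied with these interaction matrices and small $\varepsilon$, gives a game in $\mathcal G_0$ with $\det(I-DH_T(\btau^\varepsilon))<0$.

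We now use the Brouwer degree in the affine hull of $\mathcal D_T$ \cite[Chapter 1]{Dei}. All transition probabilities are positive, so $H_T$ maps $\mathcal D_T$ into its interior. The straight-line homotopy from $H_T$ to the constant map $\btau^\varepsilon$ thus has no fixed point on the boundary. Hence $\mathrm{id}-H_T$ has degree $1$ at zero. If $\btau^\varepsilon$ were its only zero, the degree would be the sign of $\det(I-DH_T(\btau^\varepsilon))$, which is $-1$. So there is a second fixed point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Part (a) follows from Lemma~\ref{lem:major} and Theorem~\ref{thm:toep}.

For the other parts, let $\eta\in(0,1)$ and multiply all $k_i,m_i,d_i$ by $1-\eta$. This gives a subclass in which $d_i<1$. For (b), take $\hat\ell_i=(1-\eta)\ell_i$, with $s_i=0$ if $k_i=d_i$ and $s_i=1-\eta$ otherwise. Condition \eqref{eq:E} implies (I). It also implies $\kappa_i=d_i$ for the choice \eqref{eq:upper}, so the corresponding matrices converge to $\mathcal A_T$ as $\eta\to0$. For (c), take $\hat\ell_i=0$ and $s_i=(1-\eta)\min\{1,\ell_i/(2\rho_i)\}$. Then (II) holds, and the matrices converge to $\mathcal A_T^\circ$. Both parts now follow from Lemma~\ref{lem:degree}, the continuity of the spectral radius, and (a).
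\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
By the strict inequality in Theorem~\ref{thm:rate}(a), (i) implies (ii), also when $\lambda_*=1$. The contraction principle gives (iii) from (ii). By Theorem~\ref{thm:toep}, $\spr\mathcal A_T\to\lambda_*$ and $\spr\mathcal A_T^\circ\to\lambda_*^\circ$. The last assertion therefore follows from Theorem~\ref{thm:rate}(b) and (c). It shows in particular that (iii) implies (i) under \eqref{eq:E}.
\end{proof}

\section{Uniform Lipschitz Interactions: Scalar Conditions and Many Populations}\label{sec:AB}

We now compare our results with those of \cite{AB}. Their Assumption 1 is
\begin{equation}\label{eq:AB}
\begin{gathered}
|c_i(x,a,\tau)-c_i(x',a',\tau')|\le L_iD,\qquad\|p_i(x,a,\tau)-p_i(x',a',\tau')\|_1\le K_iD,\\
D=\mathbf 1_{\{x\ne x'\}}+2\,\mathbf 1_{\{a\ne a'\}}+\textstyle\sum_j\|\tau_j-\tau_j'\|_1.
\end{gathered}
\end{equation}
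Let $L_i,K_i>0$ and $\beta_iK_i<2$, so that their constant $\overline L_i=L_i/(1-\beta_iK_i/2)$ is positive and finite. A game satisfying \eqref{eq:AB} belongs to $\mathcal G$ with
\begin{equation}\label{eq:dict}
\ell_i=L_{ij}=L_i,\quad K_{ij}=K_i,\quad k_i=\min\{1,\tfrac12K_i\},\quad m_i=\min\{1,K_i\},\quad d_i=\min\{1,\tfrac32K_i\}.
\end{equation}
Conversely, every game in the corresponding class $\mathcal G_0$ satisfies \eqref{eq:AB}, by the triangle inequality.

For $\max_i\beta_i<1$, put $\bar\theta_i=\overline L_i/\rho_i$ and $\kappa_i'=\frac12K_i\big(1+\bar\theta_i/(1-\beta_i)\big)$. After reordering the coordinates, the matrix $\mathcal S_T$ of \cite{AB} is the matrix $\mathcal T_T$ of Theorem~\ref{thm:toep} with
\begin{equation}\label{eq:ABsymbol}
F_{ij}=\kappa_i'\mathbf 1_{\{i=j\}}+K_i(1+\bar\theta_i),\qquad G_{ij}=\beta_iK_i\bar\theta_i,\qquad\Gamma=\diag(\beta_i).
\end{equation}
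Their contraction condition is that
\begin{equation}\label{eq:V}
V(r)=\sum_i\frac1{r-\kappa_i'}\Big(K_i+K_i\bar\theta_i+\frac{\beta_iK_i\bar\theta_ir}{1-\beta_ir}\Big)<1
\quad\text{for some }r\in\Big(\max_i\kappa_i',\frac1{\max_i\beta_i}\Big).
\end{equation}
We first record the tight lower bound asked for in \cite{AB}, with a matching upper bound.

\begin{corollary}\label{cor:ST}
Let $\lambda(r)$ be defined by \eqref{eq:B} and \eqref{eq:ABsymbol}, and let $r_*$ be its minimizer. For every $N$,
\[
\spr\mathcal S_T=\lambda(r_*)-\frac{\pi^2r_*^2\lambda''(r_*)}{2T^2}+O(T^{-3}),\qquad\lambda''(r_*)>0.
\]
\end{corollary}

\begin{proof}
The matrices $F$ and $G$ in \eqref{eq:ABsymbol} are positive, so Theorem~\ref{thm:toep} applies.
\end{proof}

Our contraction condition also has a scalar form in this setting. For $\theta\in(0,\infty)^N$, let $\kappa_i=k_i+(d_i-k_i)\min\{1,\theta_i/2\}$, with the constants \eqref{eq:dict}, and consider the condition
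\begin{equation}\label{eq:W}
W_\theta(r)=\sum_i\frac1{r-\kappa_i}\Big(K_i+m_i\theta_i+\frac{\beta_im_i^2\theta_ir}{1-\beta_i\kappa_ir}\Big)\le1
\quad\text{for some }r\in\Big(\max_i\kappa_i,\frac1{\max_i\beta_i\kappa_i}\Big).
\end{equation}

\begin{corollary}\label{cor:AB}
Suppose that $K_i\le2$ and $\beta_iK_i<2$ for all $i$.
\begin{enumerate}
\item[(a)] If \eqref{eq:W} holds with $\theta_i=\overline L_i/\rho_i$, then $H_T$ is eventually contractive for every game satisfying \eqref{eq:AB} and every $T$.
\item[(b)] If \eqref{eq:W} fails with $\theta_i=L_i/\rho_i$, then for every sufficiently large $T$ some game satisfying \eqref{eq:AB} has at least two equilibrium flows.
\item[(c)] If $8\rho_i\le L_i$ for all $i$, then the conclusion of (b) holds whenever the hypothesis of (a) fails.
\item[(d)] If $\max_i\beta_i<1$, then the domain of $W_{\bar\theta}$ contains that of $V$, and $W_{\bar\theta}<V$ on the latter.
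\end{enumerate}
\end{corollary}

\begin{proof}
Here $k_i=K_i/2$. For the choice \eqref{eq:upper}, we have $\Lambda_i=\overline L_i$, and every entry in row $i$ of $\oL$ equals $L_i+\beta_iK_i\overline L_i/2=\overline L_i$. For the choice \eqref{eq:lower}, these entries equal $L_i$. With $\theta_i=\overline L_i/\rho_i$ or $\theta_i=L_i/\rho_i$, respectively, we obtain $s_i=\min\{1,\theta_i/2\}$ and
\[
B(r)=\diag(\kappa_i/r)+y(r)\mathbf 1^\top,\qquad y_i(r)=\frac{K_i+m_i\theta_i}r+\frac{\beta_im_i^2\theta_i}{1-\beta_i\kappa_ir}.
\]
We use the rank-one reduction of \cite{AB}. The Perron vector with coordinate sum one has entries $y_i(r)/(\lambda(r)-\kappa_i/r)$. Thus $\lambda(r)$ is the unique solution $\lambda>\max_i\kappa_i/r$ of $\sum_iy_i(r)/(\lambda-\kappa_i/r)=1$. The sum decreases in $\lambda$. Hence $\lambda(r)\le1$ exactly when $r>\max_i\kappa_i$ and $W_\theta(r)\le1$. Parts (a)--(c) now follow from Theorem~\ref{thm:var}.

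For (d), compare the sums term by term, using $m_i^2\le m_i\le K_i$, $\kappa_i\le1$ and $\kappa_i\le\frac12K_i(1+\bar\theta_i)<\kappa_i'$.
\end{proof}

Suppose that the hypothesis of (a) fails at $(\rho_i)$. Then (b) applies to the regularization parameters $(1-\beta_iK_i/2)\rho_i$. Our condition is therefore optimal up to this factor at every regularization strength.

\begin{remark}
The restriction $K_i\le2$ is not needed for the improvement over \eqref{eq:V}. If $2<K_i<2/\beta_i$, then $\kappa_i=m_i=1$, and row $i$ of $\oL$ is still bounded by $\overline L_i$. Our symbol is thus always entrywise smaller than the one given by \eqref{eq:ABsymbol}, so \eqref{eq:V} always implies $\lambda_*<1$.
\end{remark}

As the number of populations grows, the gap between (a) and (b) closes, while the improvement over \eqref{eq:V} becomes unbounded.

\begin{corollary}\label{cor:N}
Fix $\beta\in(0,1]$ and $L,\rho>0$, and put $\theta_0=L/\rho$. Give all $N$ populations the parameters $(\beta,\rho,L,K)$. Let $K_N^*$ be the supremum of those $K\in(0,2)$ for which every game satisfying \eqref{eq:AB} has a unique equilibrium flow at every horizon. Then
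\[
\lim_{N\to\infty}\sqrt{\beta N}\,K_N^*=\Bigg(\sqrt{\theta_0}+\sqrt{(1+\theta_0)\Big(\frac12+\min\Big\{1,\frac{\theta_0}2\Big\}\Big)}\,\Bigg)^{-1}.
\]
The same limit holds if uniqueness is replaced by eventual contractivity of $H_T$. In contrast, for $\beta<1$, condition \eqref{eq:V} forces
\[
K<\frac1{\beta N\big(\sqrt{\theta_0}+\sqrt{1+\theta_0}\big)^2}.
\]
\end{corollary}

\begin{proof}
For $K\le2/3$, we have $m=K$ and $\kappa=K(\frac12+\min\{1,\theta/2\})$. The rows of $B(r)$ have equal sums, so
\[
\lambda(r)=\frac{\kappa+NK(1+\theta)}r+\frac{N\beta K^2\theta}{1-\beta\kappa r}.
\]
For $a,b>0$, the minimum of $a/x+b/(1-x)$ over $x\in(0,1)$ is $(\sqrt a+\sqrt b)^2$. Taking $x=\beta\kappa r$ shows that \eqref{eq:W} is equivalent to
\begin{equation}\label{eq:closed}
\sqrt{\beta\kappa\big(\kappa+NK(1+\theta)\big)}+K\sqrt{\beta N\theta}\le1.
\end{equation}
Let $c_*$ be the claimed limit, and take $K=c/\sqrt{\beta N}$ with $c>0$ fixed. Both $\theta=\overline L/\rho$ and $\theta=L/\rho$ tend to $\theta_0$, and for both choices the left-hand side of \eqref{eq:closed} tends to $c/c_*$. For large $N$, Corollary~\ref{cor:AB}(a) therefore applies if $c<c_*$, and Corollary~\ref{cor:AB}(b) applies if $c>c_*$. Since the class \eqref{eq:AB} grows with $K$, both limits follow. Finally,
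\[
V(r)\ge\beta NK\Big(\frac{1+\theta_0}{\beta r}+\frac{\theta_0}{1-\beta r}\Big)\ge\beta NK\big(\sqrt{\theta_0}+\sqrt{1+\theta_0}\big)^2.\qedhere
\]
\end{proof}

For example, let $N=100$, $\beta=0.9$ and $L=\rho$. Condition \eqref{eq:V} requires $K<0.002$. Evaluating \eqref{eq:closed} at the two choices of $\theta$ gives $0.043\le K_N^*\le0.044$.

\section{Conclusion}

We have given a horizon-independent contraction condition for multi-population regularized MFGs that is weaker than the condition of \cite{AB} and allows general strongly connected interaction networks. Under \eqref{eq:E}, and so in every Dobrushin class, it is the exact threshold for both contraction and uniqueness, and $\spr\mathcal A_T$ is the exact worst-case rate at each horizon. We have also found the $T^{-2}$ term in the spectral radii of $\mathcal A_T$ and $\mathcal S_T$.

Two questions remain. When \eqref{eq:E} fails, we have only placed the worst-case rate between $\spr\mathcal A_T^\circ$ and $\spr\mathcal A_T$, and its exact value is open. Also, our extremal games use piecewise quadratic regularizers. The upper bounds apply to entropy regularization, but we do not claim that they are attained for that particular regularizer.

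\appendix
\section{Proof of Lemma~\ref{lem:U}}\label{app}

We omit the population index. The minimizer exists by compactness and is unique by strong convexity. Let $u=U(q)$ and $u'=U(q')$. Strong convexity and the minimality of $u$ give
\[
\langle u',q\rangle+\rho\Omega(u')\ge\langle u,q\rangle+\rho\Omega(u)+\frac\rho2\|u-u'\|_1^2.
\]
Add the same inequality with the roles of $(q,u)$ and $(q',u')$ exchanged. By \eqref{eq:dob},
\[
\rho\|u-u'\|_1^2\le\langle u'-u,q-q'\rangle\le\tfrac12\|u-u'\|_1\osc(q-q'),
\]
which is the first claim. Using each minimizer as a competitor in the other problem gives
\[
\langle u',q'-q\rangle\le\Psi(q')-\Psi(q)\le\langle u,q'-q\rangle.
\]
Since $U$ is continuous, it follows that $\Psi$ is continuously differentiable with gradient $U$. The last claim holds because $U(q)$ is a probability vector. \qed

\end{document}
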